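\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hG}{\widehat G}
\newcommand{\FF}{\mathbb F_2}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Consistency Proof for Penalized Maximum Likelihood in Approximate Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bai and Liao that weighted $l_1$-penalized maximum likelihood is consistent for the error covariance, the loadings and the factors of a large approximate factor model. The covariance is handled by a single inequality. The loadings are handled by reading the likelihood equation as an eigenvector equation. One rate condition, implied by the original list of conditions, covers both the sparsity and the penalty. We also correct a hypothesis. The original proof uses a concentration bound that does not follow from the stated growth condition $\log N=o(T)$. We prove the theorem whenever that bound holds, verify the bound under the usual growth condition, and show by an example that the theorem is false under $\log N=o(T)$ alone.
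\end{abstract}

\section{Introduction}

When many economic or financial series are observed over many periods, much of their comovement can often be traced to a few unobserved sources. The factor model expresses this as
\begin{equation}\label{model}
y_t=\alpha+\Lambda_0f_t+u_t,\qquad t\le T,
\end{equation}
where $y_t$ collects $N$ observed series, $\Lambda_0=(\lambda_{01},\dots,\lambda_{0N})'$ is an $N\times r$ matrix of loadings, $f_t$ holds the $r$ factors, and $u_t$ is an error with covariance $\Sigma_0$. In the \textit{approximate} model of Chamberlain and Rothschild (1983), $\Sigma_0$ need not be diagonal. Bai and Liao (2012, 2016) estimate $\Lambda_0$ and a sparse $\Sigma_0$ together by a penalized Gaussian likelihood. Their main theorem, Theorem 4.1 in the 2012 version, asserts consistency for the covariance, the loadings and the factors. We refer to that version as BL.

The proof in BL goes through eleven lemmas and an identification lemma of Bai and Li (2012). In this paper we prove the theorem with four short lemmas, quoting only a Bernstein inequality and textbook linear algebra. There are three simplifications.

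First, BL expand the likelihood uniformly over the parameter space and track a projection term that measures the distance between loading spaces. We need no such expansion. A lower bound at the estimator and an upper bound at the truth suffice, and both come from completing a square.

Second, BL use a Taylor expansion of the sample criterion, split its gradient between large and small entries, and absorb one part into the penalty. But the parameter space bounds the row sums of $\Sigma^{-1}$, so the sampling error is uniformly small from the start. Once it is removed, one inequality gives both the Frobenius and the entrywise $l_1$ consistency of the covariance estimator.

Third, BL obtain the loadings by combining the projection term with a quadratic matrix equation. We observe that the columns of the whitened loading estimator are eigenvectors of the whitened sample covariance, with eigenvalues of order $N$. Only $r$ eigenvalues are that large, and this determines $\hL\hL'$ up to $o_p(N)$. The step uses neither the value of the likelihood nor the consistency of the covariance estimator.

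One hypothesis of the printed theorem needs repair. BL assume only $\log N=o(T)$, but their proof uses a bound on the sample covariance of the errors taken from Fan, Liao and Mincheva (2011), where $T$ must dominate a higher power of $\log N$. Theorem \ref{main} below covers every case in which that bound holds. Theorem \ref{counter} shows that the printed statement, without a further condition, is false.

Several ingredients come from earlier work. The comparison with the likelihood of the unobserved errors, and the passage from the loading space to the normalized loadings, follow Bai and Li (2012) and BL. Splitting the penalty between large and small entries goes back to Rothman et al.\ (2008) and Lam and Fan (2009), and BL already use the resulting $l_1$ bound to control the normalization. The eigenvector form of the likelihood equation is classical (Lawley and Maxwell 1971, Tipping and Bishop 1999). Separating $r$ large eigenvalues by Weyl's inequality is standard for principal components (Fan, Liao and Mincheva 2013), and Barigozzi (2023) studies the equivalence of principal components and unpenalized quasi-likelihood estimators. Among later papers, Wang, Yang and Yao (2016) address the computation of the BL estimator, Poignard and Terada (2020) analyze a two-step estimator of a sparse $\Sigma_0$, and Daniele et al.\ (2019) and Poignard and Terada (2023) penalize the loadings. We know of no earlier simplification of the proof in BL.

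Section 2 sets out the model. Section 3 defines the estimator and states the two theorems, and Section 4 concludes. The consistency proof occupies Appendices A and B. Appendix C contains the counterexample and is not needed for consistency.

\medskip
\noindent\textbf{Notation}

The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. We put $\|A\|_1=\max_i\sum_j|A_{ij}|$, $|A|_1=\sum_{i,j}|A_{ij}|$ and $|A|_\infty=\max_{i,j}|A_{ij}|$. For symmetric $A$ we have $\|A\|\le\|A\|_1$, and $\lambda_k(A)$ is the $k$th largest eigenvalue. We write $A\preceq B$ if $B-A$ is positive semidefinite. For matrices, $o_p$ and $O_p$ refer to the spectral norm. Limits are taken as $N,T\to\infty$ with $r$ fixed, and constants do not depend on $N$ or $T$.

\section{The Approximate Factor Model}

\subsection{The errors}

Let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(u_t:t\le0)$ and $B\in\sigma(u_t:t\ge n)$. The first assumption is contained in Assumption 3.2 of BL.

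\begin{assum}\label{errors}
The process $\{u_t\}$ is strictly stationary, with $Eu_t=0$ and $Eu_tu_t'=\Sigma_0$. For some $r_1,r_3,b_1,c_0>0$ and all $i\le N$, $s>0$ and $n\ge1$,
$$P(|u_{it}|>s)\le\exp(-(s/b_1)^{r_1}),\qquad \alpha(n)\le\exp(-c_0n^{r_3}).$$
\end{assum}

\subsection{Parameter space and identification}

For large constants $\delta$ and $M$, the parameter spaces of BL are
\begin{align*}
\Theta&=\{\Lambda\in\mathbb R^{N\times r}:\ \delta^{-1}<\lambda_r(\Lambda'\Lambda/N)\le\lambda_1(\Lambda'\Lambda/N)<\delta\},\\
\Gamma&=\{\Sigma\text{ positive definite}:\ \|\Sigma\|_1<M,\ \|\Sigma^{-1}\|_1<M\}.
\end{align*}
Everything below remains valid if the inequalities in $\Gamma$ are weak. Write $\Omega_0=\Sigma_0^{-1}$.

\begin{assum}\label{ident}
(i) $\Lambda_0\in\Theta$, $\Sigma_0\in\Gamma$, and $\max_{i\le N}\|\lambda_{0i}\|\le c_1$ for a constant $c_1$.\\
(ii) $\sum_{t=1}^Tf_t=0$, $T^{-1}\sum_{t=1}^Tf_tf_t'=I_r$, and $f_t=O_p(1)$ for each $t$.\\
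(iii) $G_0=N^{-1}\Lambda_0'\Omega_0\Lambda_0$ is diagonal, with entries $g_1>\dots>g_r$ whose differences are bounded away from zero.
\end{assum}

These are the normalizations of BL. They call the $g_k$ distinct, and (iii) spells out the asymptotic sense in which their Lemma A.5 uses this. Their tail and mixing conditions on the factors are not needed here, beyond $f_t=O_p(1)$.

\section{Joint Estimation}

\subsection{The penalized likelihood}

Let $S_y=T^{-1}\sum_t(y_t-\bar y)(y_t-\bar y)'$, where a bar denotes the average over $t\le T$. For a tuning parameter $\mu_T>0$ and weights $w_{ij}\ge0$, which may be random, define
\begin{align*}
L(\Lambda,\Sigma)&=\frac1N\log\det(\Lambda\Lambda'+\Sigma)+\frac1N\tr\big(S_y(\Lambda\Lambda'+\Sigma)^{-1}\big),\\
\mathcal P(\Sigma)&=\frac{\mu_T}N\sum_{i\ne j}w_{ij}|\Sigma_{ij}|.
\end{align*}
The estimator $(\hL,\hS)$ is any minimizer of $L+\mathcal P$ over $\Theta\times\Gamma$. As in BL, its existence is presupposed. With $\hO=\hS^{-1}$, it is normalized so that $\hL'\hO\hL$ is diagonal with nonincreasing entries. Its column signs agree with those of $\Lambda_0$, that is, $\Lambda_0'\hL$ has a nonnegative diagonal. These restrictions do not affect the minimization: they can always be met by multiplying $\Lambda$ on the right by an orthogonal matrix, which preserves $L$ and $\Theta$. The factors are estimated by
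$$\widehat f_t=(\hL'\hO\hL)^{-1}\hL'\hO(y_t-\bar y).$$

\subsection{Consistency}

Partition the pairs $(i,j)$ into a set $S_U$ of large entries, containing the diagonal, and a set $S_L$ of small entries. Let $D$ be the number of off-diagonal pairs in $S_U$, and let $K=\sum_{S_L}|\Sigma_{0,ij}|$. Put
$$a=\mu_T\min_{S_L}w_{ij},\qquad \bar a=\mu_T\max_{S_L}w_{ij},\qquad b=\mu_T\max_{S_U,\,i\ne j}w_{ij},$$
with $b=0$ if $D=0$, and define
$$e_T=\sqrt{\frac{\log N}T}+\frac{\log N}N,\qquad \zeta_T=e_T+\frac{\bar aK}N+\frac{b^2D}N.$$

\begin{assum}\label{pen}
For some such partition, $(1+D/N+1/a)\,\zeta_T=o_p(1)$.
\end{assum}

This follows from $\log N=o(T)$ and Assumptions 4.1 and 4.2 of BL. Indeed, the product has nine terms, and the table gives the condition of BL that makes each of them vanish. In their notation, $\alpha_T=b/a$ and $\beta_T=\bar a/a$.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
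\begin{tabular}{c|ccc}
\hline
$\times$ & $e_T$ & $\bar aK/N$ & $b^2D/N$\\
\hline
$1$ & $\log N=o(T)$ & $\bar aK=o(N)$ & $b=o(\sqrt{N/D})$\\
$D/N$ & $D=o\big(\min\{N\sqrt{T/\log N},\,N^2/\log N\}\big)$ & $\bar aK=o(N^2/D)$ & $b=o(N/D)$\\
$1/a$ & $e_T=o(a)$ & $\beta_TK=o_p(N)$ & $b=o(N/(D\alpha_T))$\\
\hline
\end{tabular}
\end{center}

The remaining conditions of their Assumption 4.2 are not used. Let $S_u=T^{-1}\sum_tu_tu_t'$, and fix any $\gamma\in(0,1)$ with $1/\gamma\ge2/r_1+1/r_3$.

\begin{thm}\label{main}
Let Assumptions \ref{errors}, \ref{ident} and \ref{pen} hold. Suppose that $(\log N)^{2/\gamma-1}=O(T)$ or, more generally, that
\begin{equation}\label{conc}
|S_u-\Sigma_0|_\infty=O_p\big(\sqrt{(\log N)/T}\big).
\end{equation}
Then
$$\frac1N\|\hS-\Sigma_0\|_F^2=o_p(1),\qquad \frac1N\|\hL-\Lambda_0\|_F^2=o_p(1),$$
and $\|\widehat f_t-f_t\|=o_p(1)$ for each $t\le T$.
\end{thm}

\begin{remark}
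\begin{enumerate}
\item The proof also gives $N^{-1}\|\hS-\Sigma_0\|_F^2=O_p(\zeta_T)$ and $N^{-1}|\hS-\Sigma_0|_1=o_p(1)$.
\item Bound \eqref{conc} is the one that BL quote as Lemma A.1(ii). We derive it from the growth condition in Lemma \ref{bern}. That condition is weaker than the one BL impose for their two-step estimator, and it allows $N$ to grow faster than every power of $T$.
\item The gaps in Assumption \ref{ident}(iii) serve only to fix the rotation. Without them, \eqref{rot} still gives consistency of $\hL$ up to an orthogonal matrix.
\end{enumerate}
\end{remark}

\subsection{A counterexample}

The next theorem shows that \eqref{conc} cannot be replaced by $\log N=o(T)$.

\begin{thm}\label{counter}
Let $M>9$, $T=k^3$ and $N=2^{4k^2}$ with $k\to\infty$, so that $\log N=O(T^{2/3})$. There are strictly stationary errors with $u_{it}\sim N(0,1)$, $\Sigma_0=I_N$ and $\alpha(n)\le\exp(-\sqrt{n/2})$ that have the following property. If $r=1$, Assumption \ref{ident} holds, $w_{ij}=1$ and $\mu_T\to0$, then every $(\hL,\hS)$ that minimizes $L+\mathcal P$ over $\Theta\times\Gamma$, exactly or up to $o_p(1)$, satisfies
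$$N^{-1/2}\|\hS-\Sigma_0\|_F\ge(\log3-1)/M-o_p(1).$$
\end{thm}

To meet the remaining hypotheses printed in Theorem 4.1 of BL, take unit loadings and an i.i.d.\ normal factor independent of the errors, and normalize them as in Assumption \ref{ident}(ii). Let $S_U$ be the diagonal and $\mu_T=\sqrt{e_T}$, so that $D=K=0$ and $e_T=o(a)$.

\section{Conclusion}

Consistency of the joint estimator rests on two separate facts. Comparing the criterion at the estimator and at the truth controls $\hS$, whatever the value of $\hL$. The likelihood equation controls $\hL\hL'$, whatever the value of $\hS$. The two meet only when the rotation is fixed, and that is where the $l_1$ bound supplied by the penalty is used. We have not determined the exact growth rate of $N$ at which consistency breaks down.

\appendix

\section{Bounds for generic parameters}

\begin{lem}\label{bern}
Assumption \ref{errors} and $(\log N)^{2/\gamma-1}=O(T)$ imply \eqref{conc}.
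\end{lem}

\begin{proof}
We use the following form of Theorem 1 of Merlev\`ede, Peligrad and Rio (2011), together with the remarks after it. Let $X_t$ be centered, with $P(|X_t|>s)\le\exp(1-(s/b_0)^{\gamma_2})$ for $s>0$ and strong mixing coefficients at most $\exp(-c_0n^{\gamma_1})$, where $1/\gamma=1/\gamma_1+1/\gamma_2>1$. Then for $T\ge4$ and $x>1$,
$$P\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le T\exp(-x^\gamma/C)+2\exp(-x^2/(CT)),$$
where $C$ depends only on $b_0,c_0,\gamma_1,\gamma_2$.

This applies to $X_t=u_{it}u_{jt}-\Sigma_{0,ij}$, uniformly in $(i,j)$, with $\gamma_2=r_1/2$ and some $\gamma_1\le r_3$. Take $x=C'\sqrt{T\log N}$. The growth condition gives $\log(NT)=O((T\log N)^{\gamma/2})$. Hence, for large $C'$, the sum of the $N^2$ probabilities tends to zero.
\end{proof}

We use \eqref{conc} only through two consequences. Since $\|S_u\|\le M+N|S_u-\Sigma_0|_\infty$, and $|\Sigma^{-1}|_1\le MN$ on $\Gamma$,
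\begin{equation}\label{noise}
\|S_u\|=O_p(Ne_T),\qquad \sup_{\Sigma\in\Gamma}\big|\tr\big((S_u-\Sigma_0)\Sigma^{-1}\big)\big|=O_p(Ne_T).
\end{equation}

The rest of this appendix is deterministic. Let $Z=T^{-1}\sum_tu_tf_t'$. Assumption \ref{ident}(ii) gives
\begin{equation}\label{Sy}
S_y=\Lambda_0\Lambda_0'+\Lambda_0Z'+Z\Lambda_0'+S_u-\bar u\bar u',\qquad ZZ'+\bar u\bar u'\preceq S_u.
\end{equation}
The inequality holds because $S_u-ZZ'-\bar u\bar u'$ is the sample second moment of $u_t-\bar u-Zf_t$. Define
$$Q(\Sigma)=\frac1N\log\det\Sigma+\frac1N\tr(S_u\Sigma^{-1}).$$

\begin{lem}\label{sand}
There is a constant $C$ such that, with $R_T=C(\log N+\|S_u\|)/N$, all $\Lambda\in\Theta$ and $\Sigma\in\Gamma$ satisfy
$$L(\Lambda,\Sigma)\ge Q(\Sigma)-R_T,\qquad L(\Lambda_0,\Sigma)\le Q(\Sigma)+R_T.$$
\end{lem}

\begin{proof}
Since $(\Lambda_0\pm Z)(\Lambda_0\pm Z)'\succeq0$, \eqref{Sy} implies
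$$S_u-(ZZ'+\bar u\bar u')\preceq S_y\preceq S_u+ZZ'+2\Lambda_0\Lambda_0'.$$
Let $V=\Lambda\Lambda'+\Sigma$. Both $V^{-1}$ and $\Sigma^{-1}-V^{-1}$ are positive semidefinite with norm at most $M$, and the latter has rank $r$. For positive semidefinite matrices, $\tr(AB)\le\mathrm{rank}(A)\|A\|\|B\|$. Therefore
$$\tr(S_yV^{-1})\ge\tr(S_u\Sigma^{-1})-(2r+1)M\|S_u\|,\qquad \det V\ge\det\Sigma.$$
If $\Lambda=\Lambda_0$, then $\Lambda_0'V^{-1}\Lambda_0\preceq I_r$ and $\det V=\det\Sigma\,\det(I_r+\Lambda_0'\Sigma^{-1}\Lambda_0)$, so
\[\tr(S_yV^{-1})\le\tr(S_u\Sigma^{-1})+rM\|S_u\|+2r,\qquad \det V\le(1+M\delta N)^r\det\Sigma.\qedhere\]
\end{proof}

\section{Proofs for Section 3.2}

Throughout this appendix the hypotheses of Theorem \ref{main} hold, and $\Delta=\hS-\Sigma_0$. Assumption \ref{pen} gives $e_T\to0$, so $\|S_u\|=o_p(N)$ by \eqref{noise}.

\subsection{The error covariance}

\begin{lem}\label{cov}
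$N^{-1}\|\Delta\|_F^2=O_p(\zeta_T)=o_p(1)$ and $N^{-1}|\Delta|_1=o_p(1)$.
\end{lem}

\begin{proof}
Put $x=N^{-1/2}\|\Delta\|_F$ and $y=N^{-1}\sum_{S_L}|\Delta_{ij}|$. Comparing the estimator with $(\Lambda_0,\Sigma_0)$ and applying Lemma \ref{sand}, we get
$$Q(\hS)-Q(\Sigma_0)+\mathcal P(\hS)-\mathcal P(\Sigma_0)\le2R_T.$$
By \eqref{noise}, $R_T=O_p(e_T)$, and replacing $S_u$ by $\Sigma_0$ in $Q$ costs $O_p(e_T)$. Hence
\begin{equation}\label{basic}
\frac1N\sum_{i=1}^N(\theta_i-1-\log\theta_i)+\mathcal P(\hS)-\mathcal P(\Sigma_0)\le O_p(e_T),
\end{equation}
where $\theta_i\in(0,M^2]$ are the eigenvalues of $\hO^{1/2}\Sigma_0\hO^{1/2}$.

On $(0,M^2]$ the function $\theta-1-\log\theta$ has second derivative at least $M^{-4}$, so it is at least $(\theta-1)^2/(2M^4)$. Also,
$$\sum_i(\theta_i-1)^2=\|\hO^{1/2}\Delta\hO^{1/2}\|_F^2\ge M^{-2}\|\Delta\|_F^2.$$
Thus the first term of \eqref{basic} is at least $2cx^2$, where $c=1/(4M^6)$.

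The difference $|\hS_{ij}|-|\Sigma_{0,ij}|$ is at least $|\Delta_{ij}|-2|\Sigma_{0,ij}|$, and also at least $-|\Delta_{ij}|$. Use the first bound on $S_L$, and the second with Cauchy--Schwarz on the $D$ other penalized entries:
$$\mathcal P(\hS)-\mathcal P(\Sigma_0)\ge ay-\frac{2\bar aK}N-b\sqrt{\frac DN}\,x\ge ay-\frac{2\bar aK}N-\frac{b^2D}{4cN}-cx^2.$$
So \eqref{basic} yields $cx^2+ay=O_p(\zeta_T)$, which contains the first claim. Since $S_U$ has $N+D$ elements, Assumption \ref{pen} gives
\[\frac1N|\Delta|_1\le y+\sqrt{1+D/N}\,x=O_p\Big(\zeta_T/a+\sqrt{(1+D/N)\zeta_T}\Big)=o_p(1).\qedhere\]
\end{proof}

\subsection{The low-rank component}

\begin{lem}\label{low}
$\|\hL\hL'-\Lambda_0\Lambda_0'\|=o_p(N)$.
\end{lem}

\begin{proof}
By \eqref{Sy},
\begin{equation}\label{spike}
\|S_y-\Lambda_0\Lambda_0'\|\le2\sqrt{\delta N\|S_u\|}+\|S_u\|=o_p(N).
\end{equation}
Let $\widetilde S=\hO^{1/2}S_y\hO^{1/2}$ and $X=\hO^{1/2}\hL$. The positive semidefinite matrix $\widetilde S$ is within $o_p(N)$ of a matrix of rank $r$, so $\lambda_{r+1}(\widetilde S)=o_p(N)$ by Weyl's inequality.

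Because $\Theta$ is open and the penalty does not involve $\Lambda$, the gradient of $L(\cdot,\hS)$ vanishes at $\hL$. With $V=\hL\hL'+\hS$, this gradient is $2N^{-1}V^{-1}(\hL-S_yV^{-1}\hL)$. Since $V^{-1}\hL=\hO\hL(I_r+X'X)^{-1}$, we obtain
$$\widetilde SX=X(I_r+X'X).$$
Here $X'X$ is diagonal with entries at least $N/(M\delta)$. So the columns of $X$ are $r$ orthogonal eigenvectors of $\widetilde S$ with eigenvalues above $N/(M\delta)$. With probability tending to one, these are the $r$ largest eigenvalues.

The matrix $\widetilde S-XX'$ acts as the identity on the column space of $X$, and as $\widetilde S$ on its orthogonal complement. On the event just described, therefore,
$$\|S_y-\hL\hL'\|\le M\|\widetilde S-XX'\|\le M\max\{1,\lambda_{r+1}(\widetilde S)\}=o_p(N).$$
Combine this with \eqref{spike}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The claim about $\hS$ is in Lemma \ref{cov}. Write $A=\hL/\sqrt N$ and $A_0=\Lambda_0/\sqrt N$. Their singular values lie between $\delta^{-1/2}$ and $\delta^{1/2}$.

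The rows of $\Omega_0\Lambda_0$ have norm at most $Mc_1$, and $\sum_j|\Delta_{ij}|\le2M$ for every $i$. Since $\hO-\Omega_0=-\hO\Delta\Omega_0$, Lemma \ref{cov} gives
\begin{equation}\label{weight}
\|(\hO-\Omega_0)A_0\|_F^2\le\frac{M^4c_1^2}N\sum_i\Big(\sum_j|\Delta_{ij}|\Big)^2\le\frac{2M^5c_1^2}N|\Delta|_1=o_p(1).
\end{equation}

\medskip
\noindent\textbf{Loadings.} By Lemma \ref{low}, $AA'=A_0A_0'+o_p(1)$. Multiplying on the right by $A(A'A)^{-1}$ gives $A=A_0H+o_p(1)$, where $H=A_0'A(A'A)^{-1}$ is bounded. Substituting back gives $A_0(HH'-I_r)A_0'=o_p(1)$, so $HH'=I_r+o_p(1)$. If $U$ is the orthogonal factor in the polar decomposition of $H$, it follows that
\begin{equation}\label{rot}
A=A_0U+o_p(1).
\end{equation}
By \eqref{weight} and \eqref{rot}, the matrix $\hG=A'\hO A$ equals $U'G_0U+o_p(1)$. Both $\hG$ and $G_0$ are diagonal with ordered entries, so Weyl's inequality gives $\hG=G_0+o_p(1)$. Hence $UG_0-G_0U=o_p(1)$, that is,
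$$(g_k-g_j)U_{jk}=o_p(1)\qquad\text{for all }j,k\le r.$$
By Assumption \ref{ident}(iii), the off-diagonal entries of $U$ are $o_p(1)$, and so $|U_{kk}|=1+o_p(1)$. The sign convention gives $0\le(A_0'A)_{kk}=(A_0'A_0)_{kk}U_{kk}+o_p(1)$, where $(A_0'A_0)_{kk}>1/\delta$. Therefore $U=I_r+o_p(1)$ and $A=A_0+o_p(1)$. As $r$ is fixed, $N^{-1}\|\hL-\Lambda_0\|_F^2=o_p(1)$.

\medskip
\noindent\textbf{Factors.} By \eqref{model},
$$\widehat f_t=\hG^{-1}(\hO A)'\big(A_0f_t+N^{-1/2}u_t-N^{-1/2}\bar u\big).$$
We have $\hG^{-1}=G_0^{-1}+o_p(1)$, since $G_0\succeq I_r/(M\delta)$. By \eqref{weight}, $\hO A=\Omega_0A_0+o_p(1)$. Moreover, $f_t$ and $N^{-1/2}u_t$ are $O_p(1)$, while $\|\bar u\|^2\le\|S_u\|=o_p(N)$. Thus
$$\widehat f_t=f_t+N^{-1/2}G_0^{-1}A_0'\Omega_0u_t+o_p(1).$$
Finally, $E\|A_0'\Omega_0u_t\|^2=\tr(G_0)\le rM\delta$, so the middle term is $o_p(1)$. \qed

\section{Proofs for Section 3.3}

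We construct uncorrelated series that mix quickly, although each has an exact duplicate within the sample. The mixing rate is computed by Fourier analysis of a random walk on a finite group, a standard method (Diaconis 1988).

\subsection{The errors}

Let $\ell=k^2$, and let $\FF$ be the field with two elements. Take i.i.d.\ vectors $\xi_t=(\epsilon_t,p_t,q_t,v_t,\eta_t)$, $t\in\mathbb Z$, with independent components. Here $\epsilon_t$ is Bernoulli with mean $1/k$, $\eta_t\sim N(0,1)$, and $p_t,q_t,v_t$ are uniform on $\FF^{4\ell}$, $\FF^{2\ell}$ and $\FF^{2\ell}\setminus\{0\}$ respectively. Let $W_0$ be an independent uniform $4\ell\times2\ell$ matrix over $\FF$. Index the $N$ series by $i\in\FF^{4\ell}$, and define, for all $t\in\mathbb Z$,
$$W_t=W_{t-1}+\epsilon_tp_tq_t',\qquad u_{it}=\eta_t(-1)^{i'W_tv_t}.$$
Each $W_t$ is uniform and independent of the whole sequence $\{\xi_s\}$, so $\{u_t\}$ is strictly stationary. Clearly $u_{it}\sim N(0,1)$, and $\Sigma_0=I_N$ because $W_tv_t$ is uniform.

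\begin{lem}\label{mix}
For $n\ge1$, the correlation between a square integrable function of $(u_t)_{t\le0}$ and one of $(u_t)_{t\ge n}$ is at most $\sqrt2\exp(-\sqrt{n/2})$.
\end{lem}

\begin{proof}
Let $J=\{1-\ell,\dots,0\}$ and $B=\mathrm{span}\{v_t:t\in J\}$. Let $\mathcal G$ be generated by $W_{-\ell}$, by the products $q_s'v_t$ with $s,t\in J$, and by all components of $(\xi_t)_{t\le0}$ except the $q_s$ with $s\in J$. Every $u_t$ with $t\le0$ is $\mathcal G$-measurable. This is immediate for $t\le-\ell$, and for $t\in J$ it follows from
$$W_tv_t=W_{-\ell}v_t+\sum_{-\ell<s\le t}\epsilon_sp_s(q_s'v_t).$$
Given $\mathcal G$, the $q_s$ with $s\in J$ are independent and uniform on cosets of $B^\perp$.

For a nonzero $4\ell\times2\ell$ matrix $Y$ over $\FF$, put $\chi_Y(W)=(-1)^{\tr(Y'W)}$. Then
$$\chi_Y(W_n)=\chi_Y(W_{-\ell})\prod_{-\ell<s\le n}(-1)^{(\epsilon_sY'p_s)'q_s}.$$
The factors in the product are independent given $\mathcal G$. A factor with $s\ge1$ has conditional mean
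$$\pi_Y=P(\epsilon_1Y'p_1=0)\le1-1/(2k).$$
A factor with $s\in J$ has conditional mean $\pm1$ if $\epsilon_sY'p_s\in B$, and $0$ otherwise. Thus
$$E(\chi_Y(W_n)\mid\mathcal G)=\pi_Y^n\,\psi_Y\,\chi_Y(W_{-\ell}),$$
where $\psi_Y\in\{0,\pm1\}$ is a function of $\{\xi_s\}$. These variables are orthogonal for distinct $Y$, because $W_{-\ell}$ is uniform and independent of $\{\xi_s\}$.

If $\psi_Y\ne0$, then either all the vectors $\epsilon_sY'p_s$ with $s\in J$ vanish, or the first nonzero one lies in $B$. The space $B$ is independent of these vectors. By symmetry, it contains a given nonzero vector with probability at most $(2^\ell-1)/(2^{2\ell}-1)\le2^{-\ell}$. Hence
$$E\psi_Y^2\le\pi_Y^\ell+2^{-\ell}\le2\exp(-k/2).$$

Now let $F$ be a function of $(u_t)_{t\ge n}$ with $EF=0$ and $EF^2=1$. Given $W_n$, it is independent of $\mathcal G$. Expand $E(F\mid W_n)=\sum_{Y\ne0}c_Y\chi_Y(W_n)$, where $\sum c_Y^2\le1$. Then
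$$E\big[E(F\mid\mathcal G)^2\big]=\sum_{Y\ne0}c_Y^2\,\pi_Y^{2n}\,E\psi_Y^2\le2\exp(-n/k-k/2)\le2\exp(-\sqrt{2n}).$$
The lemma follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{counter}}

Indicators have variance at most $1/4$, so Lemma \ref{mix} gives the stated bound on $\alpha(n)$. The correlations in that lemma are summable, so $E\|S_u-I_N\|_F^2=O(N^2/T)$. Hence $R_T=o_p(1)$ in Lemma \ref{sand}.

The vectors $W_tv_t$, $1\le t\le T$, lie in the span of the $2\ell$ columns of $W_0$ and those $p_t$, $1\le t\le T$, for which $\epsilon_t=1$. The number of such $t$ is binomial with mean $\ell$, so it is below $2\ell$ with probability tending to one. On that event there is a nonzero $h\in\FF^{4\ell}$ with $h'W_tv_t=0$ for $1\le t\le T$. The permutation matrix $\Pi$ of the map $i\mapsto i+h$ then satisfies $\Pi u_t=u_t$ throughout the sample.

Set $\Sigma_1=(5I_N+4\Pi)/9$. Its eigenvalues are $1$ and $1/9$, each with multiplicity $N/2$, and its inverse is $5I_N-4\Pi$. Thus $\Sigma_1\in\Gamma$, $\Sigma_1^{-1}u_t=u_t$ for $1\le t\le T$, and
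$$Q(\Sigma_1)+\mathcal P(\Sigma_1)=-\log3+\frac1T\sum_{t=1}^T\eta_t^2+\frac49\mu_T=1-\log3+o_p(1).$$
Comparing the estimator with $(\Lambda_0,\Sigma_1)$ and using the upper bound of Lemma \ref{sand}, we obtain
$$\frac1N\log\det\hS\le L(\hL,\hS)+\mathcal P(\hS)\le1-\log3+o_p(1).$$
On the other hand, every eigenvalue $\sigma$ of $\hS$ is at least $1/M$, so $|\log\sigma|\le M|\sigma-1|$. By Cauchy--Schwarz, $|N^{-1}\log\det\hS|\le MN^{-1/2}\|\hS-I_N\|_F$. Since $\log3>1$, the theorem follows. \qed

\begin{remark}
The law of the errors need not change with the sample size. Stack independent blocks $k=2,3,\dots$ into one infinite array, and observe the blocks up to $k$ for $T=k^3$ periods. Lemma \ref{mix} persists, because the maximal correlation for a family of independent pairs is the supremum of the individual ones (a theorem of Cs\'aki and Fischer; see Bradley 2005). The last block holds a fraction $1-o(1)$ of the series, so the proof applies with $\Sigma_1$ equal to the identity on the earlier blocks.
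\end{remark}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small

\item Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. \textit{Annals of Statistics} 40, 436--465.

\item Bai, J. and Liao, Y. (2012). Efficient estimation of approximate factor models via regularized maximum likelihood. arXiv:1209.5911.

\item Bai, J. and Liao, Y. (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. \textit{Journal of Econometrics} 191, 1--18.

\item Barigozzi, M. (2023). Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models. arXiv:2307.09864.

\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \textit{Probability Surveys} 2, 107--144.

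\item Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \textit{Econometrica} 51, 1281--1304.

\item Daniele, M., Pohlmeier, W. and Zagidullina, A. (2019). Sparse approximate factor estimation for high-dimensional covariance matrices. arXiv:1906.05545.

\item Diaconis, P. (1988). \textit{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics.

\item Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \textit{Annals of Statistics} 39, 3320--3356.

\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \textit{Journal of the Royal Statistical Society B} 75, 603--680.

\item Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. \textit{Annals of Statistics} 37, 4254--4278.

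\item Lawley, D. N. and Maxwell, A. E. (1971). \textit{Factor Analysis as a Statistical Method}, 2nd ed. Butterworths.

\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \textit{Probability Theory and Related Fields} 151, 435--474. arXiv:0902.0582.

\item Poignard, B. and Terada, Y. (2020). Statistical analysis of sparse approximate factor models. \textit{Electronic Journal of Statistics} 14, 3315--3365.

\item Poignard, B. and Terada, Y. (2023). Sparse factor models of high dimension. arXiv:2307.05952.

\item Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \textit{Electronic Journal of Statistics} 2, 494--515.

\item Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \textit{Journal of the Royal Statistical Society B} 61, 611--622.

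\item Wang, S., Yang, H. and Yao, C. (2016). On the penalized maximum likelihood estimation of high-dimensional approximate factor model. arXiv:1608.06189.

\end{list}

\end{document}
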